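# THE HYBRID EXTRAGRADIENT METHOD WITHOUT A COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid extragradient method of Peng and Yao converges strongly when a generalized equilibrium problem, the fixed point problem of a nonexpansive mapping $S$ and the variational inequality of a monotone, $k$-Lipschitz mapping have a common solution. We ask what it does on a bounded feasible set when this assumption is dropped. We show that the best Lipschitz constant of the projected extragradient step of size $\lambda$ is $\ell(\lambda k)$, where $\ell(q)=\frac12\sqrt{1+q^2}\,(q+\sqrt{4+q^2})$. For constant step sizes and $\rho$-Lipschitz $S$, the method converges for all data if and only if $\rho\,\ell(\lambda k)\le1$. This never holds for $\rho=1$, and we then determine all sets of weak cluster points of bounded runs in separable spaces of even or infinite dimension. On every noncompact feasible set, a single problem makes the method break down or diverge for all admissible parameters and all starting points.

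**Key words:** *hybrid method, extragradient method, inconsistent problem, Lipschitz constant, cluster point, fixed point property*

**Mathematics Subject Classification:** *47J25, 47H05, 47H10, 49J40*

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, **bounded**, closed and convex, with metric projection $P_C$. The *data* consist of $C$ together with

- a bifunction $F:C\times C\to\mathbf R$ satisfying (A1)–(A4) of Section 2;
- an $\alpha$-inverse-strongly monotone mapping $B:H\to H$;
- a monotone, $k$-Lipschitz mapping $A:C\to H$;
- a nonexpansive mapping $S:C\to C$.

Peng and Yao [13] studied the problem of finding $x\in C$ such that

$$F(x,y)+\langle Bx,y-x\rangle\ge0,\qquad \langle Ax,y-x\rangle\ge0\quad(\forall y\in C),\qquad Sx=x. \tag{1.1}$$

The solution set of the second condition is written $VI(C,A)$.

Their method has two ingredients. The first is the extragradient step of Korpelevich [8],

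$$E_\lambda x=P_C\bigl(x-\lambda AP_C(x-\lambda Ax)\bigr),\qquad x\in C. \tag{1.2}$$

The second is the hybrid step of Haugazeau [7], which turns $x_n$ and a trial point $z_n$ into

$$\begin{cases}C_n=\{z\in H:\|z_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in H:\langle x_n-z,x_1-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_1.\end{cases} \tag{1.3}$$

Nakajo and Takahashi [11] used such a step for a nonexpansive mapping, and Nadezhkina and Takahashi [10] combined it with (1.2). Peng and Yao took

$$z_n=\alpha_nx_n+(1-\alpha_n)\,SE_{\lambda_n}T_{r_n}(x_n-r_nBx_n), \tag{1.4}$$

where $T_r$ is the resolvent of $F$. The parameters are *admissible* if $\{\lambda_n\}$, $\{r_n\}$ and $\{\alpha_n\}$ lie in compact subsets of $(0,1/k)$, $(0,2\alpha)$ and $[0,1)$, respectively. They proved that $\{x_n\}$ then converges strongly to the solution of (1.1) nearest to $x_1$, provided that there is one.

Since $C$ is bounded, each of the three conditions in (1.1) can be satisfied separately. That they can be satisfied together is a further assumption, which a small error in the data may destroy. **What does the method do without it?**

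We call a sequence generated by (1.3)–(1.4) a *run*. It *breaks down* if some $C_n\cap Q_n$ is empty. For constant step sizes $\lambda_n=\lambda$ and $r_n=r$, we call

$$U=SE_\lambda T_r(I-rB):H\to C$$

the *sweep*. If $A=0$, the question has a reassuring answer. The sweep is nonexpansive and has fixed points, and by [11] every run converges strongly to the nearest one. Thus the method finds a compromise between the conditions.

Other known results point the same way. Solodov and Svaiter [15] showed that their hybrid proximal method remains well defined for an operator without zeros, and then diverges to infinity. Bauschke and Combettes [1] proved that a Haugazeau-type method converges strongly, diverges to infinity or terminates, under a hypothesis on its weak cluster points. On the other hand, Gorbunov, Loizou and Gidel [6] showed that the unconstrained extragradient step need not be nonexpansive. Ryu, Taylor, Bergeling and Giselsson [14] computed tight Lipschitz constants for several splitting methods. They noted that their guarantee of tightness does not cover the extragradient method, since monotone Lipschitz data need not have a monotone Lipschitz interpolant.

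In the present paper we find the exact worst-case Lipschitz constant of (1.2) and show that it gives the exact threshold for convergence without a common solution. We then classify the cluster sets of bounded runs in separable spaces of even or infinite dimension; odd dimensions are not settled here. Finally, we construct problems for which no choice of admissible parameters helps. As a consequence, the mappings $SE_\lambda$ always have fixed points precisely when $C$ is compact. This strengthens, in Hilbert space, the theorem of Lin and Sternfeld [9] on general Lipschitz mappings, which is an ingredient of our proof.

## 2 Preliminaries

We write $\mathbb B(x,\delta)$ for a closed ball and $\rightharpoonup$ for weak convergence. A mapping $A$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$, and $B$ is $\alpha$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$. The conditions on $F$ are:

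(A1) $F(x,x)=0$;
(A2) $F(x,y)+F(y,x)\le0$;
(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The point $T_rx$ is the unique $u\in C$ with $rF(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is nonexpansive [5], and so is $I-rB$ for $0<r\le2\alpha$. If $F=0$, then $T_r=P_C$.

**Lemma 2.1.** *The following results are known.*

*(1) (Kirszbraun–Valentine [16].) A Lipschitz mapping from a subset of $H$ into a closed convex set $D\subset H$ extends to a mapping $H\to D$ with the same constant.*

*(2) ([3, 4].) Every nonexpansive mapping $C\to C$ has a fixed point, and $VI(C,A)\neq\emptyset$.*

*(3) ([8]; see [13, (3.2)].) If $0<\lambda k<1$, then $\|E_\lambda x-v\|\le\|x-v\|$ for $x\in C$ and $v\in VI(C,A)$.*

*(4) ([11].) Let $U:H\to H$ be nonexpansive with a fixed point, and let $z_n=\alpha_nx_n+(1-\alpha_n)Ux_n$ with $0\le\alpha_n\le c<1$. Then (1.3) is well defined and $x_n\to P_{Fix(U)}x_1$.*

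*(5) ([9].) Every noncompact closed convex set $D\subset H$ has a Lipschitz self-mapping $T$ with $\inf_{x\in D}\|x-Tx\|>0$.*

In [13], $B$ is given only on $C$, although $x_n$ may lie outside $C$. Applying (1) to $I-2\alpha B$ extends $B$ to $H$, which explains our convention.

Since $x_{n+1}\in C_n\cap Q_n$, every run satisfies

$$\|x_{n+1}-x_1\|^2\ge\|x_n-x_1\|^2+\|x_{n+1}-x_n\|^2,\qquad \|x_n-z_n\|\le2\|x_{n+1}-x_n\|. \tag{2.1}$$

For $x_1=0$ we shall use two rules for computing (1.3).

(H1) If $z_n\ne x_n$ and $x_n$ is a nonnegative multiple of $z_n-x_n$, then $x_{n+1}=(x_n+z_n)/2$.

(H2) Let $0\ne x'-x_n\perp x_n$, $s\ge0$ and $d=x'-sx_n$. If $z_n=x_n+2\|x'-x_n\|^2d/\|d\|^2$, then $x_{n+1}=x'$.

In (H1) the midpoint equals $P_{C_n}0$ and belongs to $Q_n$. In (H2) we have $C_n=\{z:\langle z-x',d\rangle\ge0\}$ and $Q_n=\{z:\langle z-x',x_n\rangle\ge0\}$. As $x'=d+sx_n$, it follows that $\langle z-x',x'\rangle\ge0$ on $C_n\cap Q_n$.

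The next lemma joins two monotone mappings by the familiar logarithmic cutoff.

**Lemma 2.2.** *Let $\Omega\ni0$ be convex and $\kappa,\eta,\delta>0$. Let $A_1,A_2:\Omega\to H$ be monotone and $\kappa$-Lipschitz, with $\|A_10-A_20\|\le2\kappa\delta$. Put $\Lambda=2e^{3\kappa/\eta}$. There is a monotone, $(\kappa+2\eta)$-Lipschitz mapping on $\Omega$ which equals $A_1$ for $\|x\|\le\delta$ and $A_2+\eta I$ for $\|x\|\ge\Lambda\delta$.*

*Proof.* Put $\psi(t)=\min\{t,2(t-\delta)_+\}$ and

$$\chi(x)=\min\Bigl\{1,\frac{\eta}{3\kappa}\log_+\frac{\|x\|}{2\delta}\Bigr\},\qquad \Psi x=\psi(\|x\|)\frac{x}{\|x\|},\qquad \Psi0=0.$$

Since $\psi'(t)$ and $\psi(t)/t$ lie in $[0,2]$, the mapping $\Psi$ is monotone and $2$-Lipschitz. Let $M=(1-\chi)A_1+\chi A_2+\eta\Psi$. It takes the required values.

Along a segment with unit direction $h$, the mapping $M$ is absolutely continuous, and almost everywhere

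$$M'=\bigl[(1-\chi)A_1'+\chi A_2'\bigr]+\chi'(A_2-A_1)+\eta\Psi'.$$

The bracket has norm at most $\kappa$ and nonnegative inner product with $h$. Where $\|x\|<2\delta$, the middle term vanishes. Where $\|x\|>2\delta$, we have $\|A_2x-A_1x\|\le3\kappa\|x\|$, so the middle term has norm at most $\eta$, while $\Psi'=h$. In both cases $\langle M',h\rangle\ge0$ and $\|M'\|\le\kappa+2\eta$. Integration completes the proof. □

A *spiral* in a Hilbert space $X$ is a bounded sequence $\{p_j\}_{j\ge1}$ of nonzero vectors with $0\ne p_{j+1}-p_j\perp p_j$ for all $j$. Spirals of a different kind were used by Bauschke and Noll [2] to obtain a circle of cluster points for nonconvex alternating projections.

**Lemma 2.3.** *Let $\{p_j\}$ be a spiral in $X$, let $0\le\alpha_n\le c<1$ and let $\varepsilon>0$. There are a sequence $\{x_n\}\subset X$, with $x_1=0$ and tail $\{p_j\}$, and an $\varepsilon$-Lipschitz mapping $G:\{x_n\}\to X$ such that (1.3) holds with $z_n=x_n+(1-\alpha_n)Gx_n$, in any Hilbert space containing $X$.*

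*Proof.* The norms $R_j=\|p_j\|$ increase strictly. Put $\beta_n=1-\alpha_n$ and $b_N=\beta_1+\dots+\beta_N$, with $N$ large. Since $\dim X\ge2$, we can choose $p_0$ with

$$p_1-p_0\perp p_0,\qquad \|p_1-p_0\|^2=\beta_{N+1}R_1^2/b_N.$$

Set $x_n=(\beta_1+\dots+\beta_{n-1})p_0/b_N$ for $n\le N+1$, and $x_{N+1+j}=p_j$ for $j\ge1$. Define

$$Gx_n=2p_0/b_N\quad(n\le N),\qquad Gp_0=2p_1/b_N.$$

Rule (H1) gives the first $N$ steps, and (H2) with $s=0$ gives the step from $p_0$ to $p_1$.

For $j\ge1$, the distance $d_j$ from $p_j$ to the other terms is positive, because the norms increase strictly. In (H2), $z_n-x_n\to0$ as $s\to\infty$. Hence we can choose $Gp_j$ with $\|Gp_j\|\le\varepsilon d_j/2$ so that the step from $p_j$ leads to $p_{j+1}$.

Among $x_1,\dots,x_{N+1}$, the difference quotients of $G$ are at most $2\|p_1-p_0\|/((1-c)\|p_0\|)$, which tends to $0$ as $N\to\infty$. For $n\le N+1$ and $j\ge1$,

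$$\|Gx_n\|\le\frac{2R_1}{b_N},\qquad \|x_n-p_j\|\ge\min\Bigl\{R_1\sqrt{\frac{1-c}{b_N}},\;R_2-R_1\Bigr\}.$$

So, for large $N$, in every pair containing some $p_j$ with $j\ge1$, both values of $G$ have norm at most $\varepsilon/2$ times the distance between the points. Thus $G$ is $\varepsilon$-Lipschitz. □

If $X$ is separable with orthonormal basis $\{e_i\}$, the norm $|x|_w=(\sum_i2^{-i}\langle x,e_i\rangle^2)^{1/2}$ induces the weak topology on bounded sets. A *weak continuum* is a nonempty, weakly compact, weakly connected set.

**Lemma 2.4.** *Let $K$ be a weak continuum in a separable Hilbert space $X$. If $\dim X<\infty$, assume that $K$ has more than one point and lies on a sphere about $0$. Then $K$ is the set of weak cluster points of a spiral. If $\dim X=\infty$, the spiral can be chosen without strong cluster points.*

*Proof.* Fix a point of $K$. By connectedness, for each $m$ there is a finite chain in $K$ which starts and ends at this point, has steps of $|\cdot|_w$-length at most $1/m$, and contains a $1/m$-net of $K$ for that norm. Concatenate these chains and interpolate linearly between integer times. This gives a Lipschitz curve $\gamma:[0,\infty)\to X$ whose set of weak cluster points at infinity is $K$.

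We move this curve onto a sphere. If $\dim X<\infty$, let $R$ be the radius of the given sphere and put $\tilde\gamma=R\gamma/\|\gamma\|$ for large times. If $\dim X=\infty$, take $R>\sup_{x\in K}\|x\|$. Join consecutive basis vectors by quarter circles to obtain a Lipschitz curve of unit vectors $e(t)\rightharpoonup0$, and put

$$\tilde\gamma=\gamma+\Bigl(\sqrt{\langle\gamma,e\rangle^2+R^2-\|\gamma\|^2}-\langle\gamma,e\rangle\Bigr)e.$$

In both cases $\tilde\gamma$ is Lipschitz, $\|\tilde\gamma\|=R$ and $\tilde\gamma-\gamma\rightharpoonup0$.

The points $w_j=\tilde\gamma(\log j)$ have weak cluster set $K$ and square-summable increments. They do not converge strongly, and in infinite dimension they have no strong cluster point. Delete consecutive repetitions and finitely many initial terms. The angles $\theta_j$ between $w_j$ and $w_{j+1}$ then lie in $(0,\pi/2)$ and are square summable. The points $p_j=w_j\prod_{i\ge j}\cos\theta_i$ satisfy $\langle p_{j+1},p_j\rangle=\|p_j\|^2$ and $p_j-w_j\to0$. They form the required spiral. □

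The last two lemmas will let us treat all step sizes at once.

**Lemma 2.5.** *Let $C$ be noncompact, $w\in C$ and $\delta>0$. There are $p\in C$, $\beta>0$ and an orthonormal sequence $\{e_n\}$ such that $p+\beta e_n\in C$ for all $n$ and $\|p-w\|+\beta\le\delta$.*

*Proof.* After a translation, $C$ contains $0$ and a sequence $c_n\rightharpoonup0$ with $\|c_n\|\ge2\gamma>0$. Its projections onto any finite-dimensional subspace tend to $0$. We may therefore pass inductively to a linearly independent subsequence whose Gram–Schmidt vectors

$$f_n=c_n-\sum_{m<n}t_{nm}c_m$$

satisfy $|t_{nm}|\le2^{-m}$ and $\|f_n\|\ge\gamma$. Put $p=\frac13\sum_m2^{-m}c_m$. Both $p$ and $p+f_n/3$ are combinations of the $c_m$ with nonnegative coefficients of sum at most $1$, so they lie in $C$. Take $e_n=f_n/\|f_n\|$ and $\beta=\gamma/3$. Finally, shrink the configuration towards $w$. □

**Lemma 2.6.** *Let $X$ be a Hilbert space, $0<\beta\le\Gamma$ and $\nu=\beta/\Gamma$. On the ball $\mathbb B(0,\Gamma)$ of $X\times\mathbf R\times X$, define*

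$$A_*(\xi,s,\zeta)=\frac14\Bigl(\frac{s\zeta}{\Gamma},\ s-\beta-\frac{\langle\xi,\zeta\rangle}{\Gamma},\ \zeta-\frac{s\xi}{\Gamma}\Bigr).$$

*Identify $\xi\in X$ with $(\xi,0,0)$, and let $D\subset X\cap\mathbb B(0,\beta/2)$.*

*(1) $A_*$ is monotone and $\frac34$-Lipschitz.*

*(2) For $\xi\in D$ and $\lambda=4\mu\in(0,1)$,*

$$y:=\xi-\lambda A_*\xi=(\xi,\beta\mu,0),\qquad \xi-\lambda A_*y=\Phi_\mu\xi:=(\xi,\ \beta\mu(1-\mu),\ \nu\mu^2\xi).$$

*(3) If $G:D\to X$ is Lipschitz and $\theta>0$ is small enough, then $\Phi_\mu\xi\mapsto\xi+\theta\mu^4G\xi$ is a well-defined nonexpansive mapping on $\{\Phi_\mu\xi:\xi\in D,\ 0<\mu<\frac14\}$.*

*Proof.* The quadratic form of the derivative of $4A_*$ in a direction $(\dot\xi,\dot s,\dot\zeta)$ is

$$\dot s^2+\|\dot\zeta\|^2-2\dot s\langle\xi,\dot\zeta\rangle/\Gamma\ge0.$$

Each of the three quadratic terms of $4A_*$ has derivative of norm at most $1$. Hence $A_*$ has Lipschitz constant at most $(1+\sqrt3)/4$. This proves (1), and (2) follows by substitution.

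For (3), let $\mu\ge\mu'$, and put $d=\|\xi-\xi'\|$, $m=\beta(\mu-\mu')$ and $Z=\mu^2d+m$. Since $\mu+\mu'\le\frac12$, we have $\mu^2d\le\|\mu^2\xi-\mu'^2\xi'\|+m/4$. Therefore

$$\|\Phi_\mu\xi-\Phi_{\mu'}\xi'\|^2\ge d^2+\frac{m^2}4+\nu^2\Bigl(\frac{\mu^4d^2}2-\frac{m^2}{16}\Bigr)\ge d^2+\frac{\nu^2Z^2}{16}.$$

Let $M$ bound both the Lipschitz constant of $G$ and $\sup\|G\|/\beta$. The distance between the two images is at most

$$d+\theta M(\mu^4d+4\mu^3m)\le d+\theta M\mu^2Z.$$

If $\theta M\le\nu^2/48$, its square is at most $d^2+3\theta MZ^2\le d^2+\nu^2Z^2/16$. □

## 3 Convergence and Divergence Theorems

In this section we first compute the Lipschitz constant of the extragradient step. We then apply it to the method with constant step sizes, and finally turn to arbitrary admissible parameters.

For $q>0$ put

$$\sigma_q=\frac{q+\sqrt{4+q^2}}2,\qquad \ell(q)=\sigma_q\sqrt{1+q^2},\qquad N_q=\begin{pmatrix}1&0\\q&1+q^2\end{pmatrix}.$$

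The matrix $N_q^{\mathsf T}N_q=(1+q^2)\begin{pmatrix}1&q\\q&1+q^2\end{pmatrix}$ has eigenvalues $(1+q^2)\sigma_q^{\pm2}$. Thus $\|N_q\|=\ell(q)\ge1+q^2$, and the norm is attained in the direction $(1,\sigma_q)$.

**Theorem 3.1.** *Let $\lambda,k>0$ and $q=\lambda k$.*

*(1) For every $C$ and every monotone, $k$-Lipschitz $A$, the mapping $E_\lambda$ is $\ell(q)$-Lipschitz.*

*(2) This constant is best possible, already in the plane. More precisely, let $X\neq\{0\}$ be a Hilbert space, $H=X\times X$, $L<\ell(q)$ and $R>0$. There are $C\supset\mathbb B(0,R)$, a monotone, $k$-Lipschitz $A$ and a closed subspace $Y$ isometric to $X$ such that*

$$\|E_\lambda u-E_\lambda u'\|\ge L\|u-u'\|\qquad\text{for all }u,u'\in Y\cap\mathbb B(0,R).$$

*(3) In the same space one can instead choose $C\supset\mathbb B(0,R)$ and $A$ so that, on $\mathbb B(0,R)$, $E_\lambda$ agrees with an affine bijection of $H$ that multiplies all distances by a number $L_0>1$ depending only on $q$.*

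*Proof.* (1) Let $x\ne x'$ be points of $C$, and let $y,y'$ be their images under $P_C(I-\lambda A)$. Put

$$u=x-x',\qquad v=y-y',\qquad f=\lambda(Ax-Ax'),\qquad g=\lambda(Ay-Ay').$$

Then $\langle f,u\rangle\ge0$, $\langle g,v\rangle\ge0$, $\|f\|\le q\|u\|$ and $\|g\|\le q\|v\|$. Also $\|E_\lambda x-E_\lambda x'\|\le\|u-g\|$, so we may assume $v\ne0$.

Let $e=v/\|v\|$, $\xi=\langle u,e\rangle$ and $\zeta=\|u-\xi e\|$. Firm nonexpansiveness of $P_C$ gives

$$\|v\|\le\xi-\langle f,e\rangle. \tag{3.1}$$

If $\xi<0$, then $\|v\|\le q\|u\|$, and hence $\|u-g\|\le(1+q^2)\|u\|\le\ell(q)\|u\|$.

Suppose that $\xi\ge0$. Write $e=\xi u/\|u\|^2+e'$, where $\|e'\|=\zeta/\|u\|$. Then $-\langle f,e\rangle\le\|f\|\|e'\|\le q\zeta$, and (3.1) yields $\|g\|\le q(\xi+q\zeta)$. Since $\langle g,e\rangle\ge0$, we obtain

$$\|u-g\|^2\le\xi^2+(\zeta+\|g\|)^2\le\|N_q(\xi,\zeta)^{\mathsf T}\|^2\le\ell(q)^2\|u\|^2.$$

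(2) Let $J(\xi,\zeta)=(-\zeta,\xi)$ on $X\times X$. Take $s\in(0,q)$, and put $\eta=(q-s)/2$ and $\delta=(1+q)R$. Lemma 2.2 gives monotone, $q$-Lipschitz mappings $M_\pm$ on $H$ which equal $\pm sJ$ on $\mathbb B(0,\delta)$ and $\eta I$ outside $\mathbb B(0,\Lambda\delta)$.

Fix a unit vector $e\in X$, and put $\bar x=(0,he)$ with $h>2\Lambda\delta$. For a real number $\omega$, define $A$ by

$$\lambda Ax=M_+(x-\bar x)+M_-x-\eta(x-\bar x)+(1-\omega)\bar x.$$

Near each point, this differs by a constant from $M_-$ or from $M_+(\cdot-\bar x)$. Subdividing segments shows that $A$ is monotone and $k$-Lipschitz on $H$. For $x=\bar x+u$ with $\|u\|\le R$, and for $\|y\|\le\delta$, we have

$$x-\lambda Ax=(\omega-\eta)\bar x+u-sJu,\qquad x-\lambda Ay=\omega\bar x+u+sJy. \tag{3.2}$$

Choose $\omega=\eta/2$, and let $V=\{\zeta\in X:\sqrt2\langle\zeta,e\rangle\ge\|\zeta\|\}$. This closed convex cone has $e$ in its interior, and $P_V=0$ on $-V$. For large $h$, the following hold for all $u=(\xi,\zeta)\in\mathbb B(0,R)$:

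- $x\in X\times V$;
- the first point in (3.2) lies in $X\times(-V)$, so its projection onto $X\times V$ is $y=(\xi+s\zeta,0)$;
- for this $y$, the second point in (3.2) lies in $X\times V$.

Let $C$ be the intersection of $X\times V$ with a closed ball containing all these points. Then

$$E_\lambda(\bar x+u)=\omega\bar x+\bigl(\xi,\ s\xi+(1+s^2)\zeta\bigr).$$

The linear part multiplies lengths in $Y=\{(\xi,\sigma_s\xi):\xi\in X\}$ by $\ell(s)$. Choose $s$ with $\ell(s)\ge L$, and translate $\bar x$ to the origin.

(3) In the same construction take $s=q/2$ and $\omega=\eta$, and let $C$ be a large ball. Both projections are then inactive, and (3.2) gives

$$E_\lambda(\bar x+u)=\eta\bar x+(1+s^2)u+sJu.$$

After the same translation, (3) holds with $L_0=\sqrt{1+3s^2+s^4}$. □

The constant $\ell$ decides the question of the Introduction.

**Theorem 3.2.** *Fix $k,\alpha>0$, $\rho\in(0,1]$ and admissible parameters with $\lambda_n=\lambda$ and $r_n=r$. Let the data range over all those for which $S$ is $\rho$-Lipschitz, with no assumption that (1.1) is solvable. The following are equivalent:*

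*(i) $\rho\,\ell(\lambda k)\le1$;*

*(ii) in every Hilbert space, the sweep $U$ always has a fixed point;*

*(iii) in every Hilbert space, every run is infinite and converges strongly;*

*(iv) in $\mathbf R^4$, every infinite bounded run converges.*

*When they hold, the limit is $P_{Fix(U)}x_1$.*

*Proof.* Assume (i). By Theorem 3.1(1), $U:H\to C$ is nonexpansive. Lemma 2.1(2) and (4) give (ii), (iii) and the limit. Clearly (iii) implies (iv).

Assume that (i) fails. Choose $L<\ell(\lambda k)$ with $\varepsilon=\rho L-1>0$, and take $F=0$ and $B=0$. With $C,A,Y$ as in Theorem 3.1(2), put $D=Y\cap\mathbb B(0,R)$. Suppose that $G$ is $\varepsilon$-Lipschitz on a set $D_0\subset D$ and that $I+G$ maps $D_0$ into $D$. Then $E_\lambda x\mapsto x+Gx$ is well defined and $\rho$-Lipschitz on $E_\lambda(D_0)$. By Lemma 2.1(1), it extends to a $\rho$-Lipschitz mapping $S:C\to D$. For these data,

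$$U=I+G\ \text{ on }D_0,\qquad U(H)\subset D. \tag{3.3}$$

First let $X$ be infinite-dimensional and $D_0=D$. Take $G=t(T-I)$, with $T$ from Lemma 2.1(5) and $t>0$ small. By (3.3), $U$ has no fixed point, so (ii) fails.

Next let $X=\mathbf R^2$. Lemma 2.4 gives a spiral whose cluster set is a circle. Take $\{x_n\}$ and $G$ from Lemma 2.3, choose $R$ larger than the bounds of $\|x_n\|$ and $\|x_n+Gx_n\|$, and identify $X$ with $Y$. By (3.3), $\{x_n\}$ is a run. So (iv) fails. □

For $\rho=1$, condition (i) fails at every step size. The next theorem shows that the cluster set of a bounded run is then restricted only by (2.1).

**Theorem 3.3.** *Let $H\ne\{0\}$ be separable, of even or infinite dimension. Fix $x_1\in H$, $k>0$, constant step sizes $\lambda\in(0,1/k)$ and $r>0$, and $\{\alpha_n\}\subset[0,c]$ with $c<1$. For $K\subset H$, the following are equivalent:*

*(i) $K$ is the set of weak cluster points of an infinite bounded run from $x_1$, for some data with $r<2\alpha$;*

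*(ii) $K$ is a weak continuum and, if $\dim H<\infty$, all its points have the same distance from $x_1$.*

*The data can be chosen with $F=0$ and $B=0$, or alternatively with $F=0$ and $S=I$. In infinite dimension, the run can be chosen without strong cluster points.*

*Proof.* Assume (i). By (2.1), $\|x_n-x_1\|$ converges and $x_{n+1}-x_n\to0$. In a compact metric space, a sequence whose steps tend to zero has a nonempty, compact, connected cluster set; this is Ostrowski's argument [12]. Applying it with $|\cdot|_w$ gives (ii).

Assume (ii). If $\dim H<\infty$ and $K$ is a single point, take $C=K$, $S=I$ and zero for the other data, and apply Lemma 2.1(4).

Otherwise, translate $x_1$ to $0$ and write $H=X\times X$. Let $L_0$ be as in Theorem 3.1(3), and choose $\varepsilon>0$ with $\kappa=(1+\varepsilon)/L_0<1$. Lemmas 2.4 and 2.3, applied in $H$, give a sequence $\{x_n\}$ with the required cluster points and an $\varepsilon$-Lipschitz mapping $G$. Let $\mathbb B(0,R)$ contain all $x_n$ and $x_n+Gx_n$. Take $C$ and $A$ from Theorem 3.1(3), so that $E_\lambda u=\bar t+Nu$ on this ball, with $N$ linear and $\|Nu\|=L_0\|u\|$.

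For the first choice of data, extend $E_\lambda x_n\mapsto x_n+Gx_n$ to a $\kappa$-Lipschitz mapping $S:C\to C$. With $F=0$ and $B=0$, the sequence $\{x_n\}$ is a run.

For the second choice, extend $\bar t+x_n\mapsto N^{-1}(x_n+Gx_n)$ to a $\kappa$-Lipschitz mapping $W:H\to\mathbb B(0,R)$, and put $B=(I-W)/r$. The mapping

$$I-\frac{2r}{1+\kappa}B=\frac{2W-(1-\kappa)I}{1+\kappa}$$

is nonexpansive. Hence $B$ is $\alpha$-inverse-strongly monotone with $\alpha=r/(1+\kappa)>r/2$. With $F=0$ and $S=I$, we have $U(\bar t+x_n)=\bar t+x_n+Gx_n$. Thus $\{\bar t+x_n\}$ is a run, and it remains to translate the data by $-\bar t$. □

In particular, in a separable infinite-dimensional space a run can converge weakly to any prescribed point while no subsequence converges strongly.

So far the data were chosen after the parameters. In the next two theorems they are chosen first.

**Theorem 3.4.** *There are data in $\mathbf R^5$, with $C$ a ball, $F=0$, $B=0$, $k=1$ and $A$ a quadratic polynomial mapping, with the following property. For all admissible parameters, the run from $x_1=0$ is infinite and bounded, and its cluster set is a circle.*

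*Proof.* In Lemma 2.6 take $\beta=\Gamma=2$ and $X=\mathbf R^2$, regarded as the complex plane. Let $C=\mathbb B(0,2)$ and $A=A_*$. Let $\varphi$ equal $0$ on $[0,\frac12]$ and $\pi/2$ on $[\frac34,1]$, and interpolate linearly in between. On

$$D=[0,\tfrac12]\cup\{\xi:\tfrac12\le|\xi|\le1\}$$

define $G0=1$ and $G\xi=(1-|\xi|)e^{i\varphi(|\xi|)}\xi/|\xi|$ for $\xi\ne0$. Near $0$, the set $D$ is a segment on which $G\xi=1-\xi$. So $G$ is locally Lipschitz on the compact set $D$, and hence Lipschitz.

Both points in Lemma 2.6(2) lie in $C$. By Lemmas 2.6(3) and 2.1(1), there are $\theta\in(0,1]$ and a nonexpansive $S:C\to C$ with

$$SE_\lambda\xi=\xi+\theta(\lambda/4)^4G\xi\qquad(\xi\in D,\ 0<\lambda<1).$$

Whenever $x_n\in D$, we therefore have $z_n=x_n+h_nGx_n$, where the numbers $h_n=(1-\alpha_n)\theta(\lambda_n/4)^4\le1$ are bounded away from zero.

Suppose that $x_n\in D$ and $R_n=|x_n|<1$. Since $\langle Gx_n,x_n\rangle\ge0$, the point $(x_n+z_n)/2$ belongs to $C_n\cap Q_n$. So $x_{n+1}$ exists, and

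$$R_n\le R_{n+1}\le R_n+(1-R_n)/2<1.$$

It lies in $X$, because both half-spaces have normals in $X$. If $R_n<\frac12$, it is a positive real number by (H1). Hence $x_{n+1}\in D$. By induction the run is infinite and bounded. Now (2.1) gives $Gx_n\to0$, that is, $R_n\to1$.

Once $R_n\ge\frac34$, rule (H2) with $s=1$ gives

$$x_{n+1}=(1+it_n)x_n,\qquad t_n=\frac{h_n(1-R_n)}{2R_n}\to0.$$

Thus $R_{n+1}\le R_n+R_nt_n^2/2$, and so $1-R_{n+1}\ge(1-t_n/4)(1-R_n)$. Since $1-R_n\to0$, we must have $\sum t_n=\infty$. The argument of $x_n$ therefore increases without bound, by increments tending to zero. Every point of the unit circle is a cluster point. □

**Theorem 3.5.** *Let $C$ be noncompact. Let $A_0:C\to H$ be monotone and $k$-Lipschitz, let $S_0:C\to C$ be nonexpansive, and suppose that $A_0w=0$ and $S_0w=w$ for some $w\in C$. For every $\varepsilon>0$, there are a monotone, $k$-Lipschitz $A$ and a nonexpansive $S:C\to C$, uniformly within $\varepsilon$ of $A_0$ and $S_0$, such that*

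$$\inf\{\|x-SE_\lambda x\|:x\in C,\ \lambda\in[a,b]\}>0\qquad\text{whenever }[a,b]\subset(0,1/k). \tag{3.4}$$

*With $F=0$ and $B=0$, for all admissible parameters and all $x_1\in H$, the run either breaks down or satisfies $\|x_n\|\to\infty$.*

*Proof.* We may assume that $w=0$ and $k=1$. Let $\Gamma$ be the diameter of $C$, and let $\eta\in(0,\frac18]$ and $\delta>0$. Lemma 2.5 gives a simplex

$$\Sigma=\Bigl\{p+\sum t_ne_n:\ t_n\ge0,\ \sum t_n\le\beta\Bigr\}\subset C\cap\mathbb B(0,\delta).$$

Split $\{e_n\}$ into two infinite families and one vector. This identifies their closed span with $X\times\mathbf R\times X$, where $X$ is the space of square-summable sequences. Let $\Pi$ be the orthogonal projection onto this span, and put

$$D=\Bigl\{\xi\in X:\ \xi_n\ge0,\ \sum\xi_n\le\beta/2\Bigr\}.$$

We first construct $A$. The mappings $A_1x=A_*\Pi(x-p)$ and $A_2=(1-2\eta)A_0$ are monotone and $(1-2\eta)$-Lipschitz on $C$. Moreover $A_20=0$ and $\|A_10\|\le\beta/4+3\|p\|/4\le3\delta/4$. Lemma 2.2 gives a monotone, $1$-Lipschitz $A$ with $A=A_1$ on $\Sigma$ and $A=A_2+\eta I$ for $\|x\|\ge\Lambda\delta$. Here $\Lambda$ depends only on $\eta$.

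Let $v\in VI(C,A)$. Then $\langle Av,v\rangle\le0$, whereas $\langle Ax,x\rangle\ge\eta\|x\|^2$ for $\|x\|\ge\Lambda\delta$. Hence $\|v\|<\Lambda\delta$, and Lemma 2.1(3) gives

$$\|E_\lambda x\|\le\|x\|+2\Lambda\delta\qquad(x\in C,\ 0<\lambda<1). \tag{3.5}$$

For $\xi\in D$, both points in Lemma 2.6(2), translated by $p$, lie in $\Sigma$. So $E_\lambda(p+\xi)=p+\Phi_{\lambda/4}\xi$.

We next construct $S$. The set $D$ is closed, convex and noncompact. Take $T:D\to D$ from Lemma 2.1(5), and put $\gamma=\inf_D\|\xi-T\xi\|>0$. By Lemmas 2.6(3) and 2.1(1), there are $\theta\in(0,1]$ and a nonexpansive $S_*:H\to p+D$ with

$$S_*E_\lambda(p+\xi)=p+\xi+\theta(\lambda/4)^4(T\xi-\xi)\qquad(\xi\in D,\ 0<\lambda<1). \tag{3.6}$$

Put $\tau=(2\Lambda+2)\delta$. On $C$, set $S=S_*$ where $\|x\|\le\tau$, and $S=(1-\eta)S_0$ where $\|x\|\ge2\tau/\eta$. For $x'$ in the first set and $x$ in the second,

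$$\|Sx-Sx'\|\le(1-\eta)\|x\|+\delta\le\|x\|-\tau\le\|x-x'\|.$$

So $S$ extends to a nonexpansive mapping $C\to C$. Treating points near and far from $0$ separately, we get

$$\sup_C\|A-A_0\|\le3\max\{\eta\Gamma,\Lambda\delta\},\qquad \sup_C\|S-S_0\|\le\max\{\eta\Gamma,\ \delta+4\tau/\eta\}.$$

Both bounds are below $\varepsilon$ if first $\eta$ and then $\delta$ is chosen small.

Now we prove (3.4). Let $x\in C$, $\lambda\in[a,b]$ and $t=E_\lambda x$. If $\|t\|\ge\tau$, compare $t$ with the point $\tau t/\|t\|\in C$. By (3.5),

$$\|St\|\le\delta+\|t\|-\tau\le\|x\|-\delta,$$

so $\|x-St\|\ge\delta$. If $\|t\|<\tau$, then $x'=St\in p+D$. By (3.6) and Theorem 3.1(1),

$$\theta(a/4)^4\gamma\le\|x'-SE_\lambda x'\|=\|SE_\lambda x-SE_\lambda x'\|\le\ell(1)\,\|x-St\|.$$

This proves (3.4).

Finally, for $x\in H$ we have $\|x-SE_\lambda P_Cx\|\ge\|P_Cx-SE_\lambda P_Cx\|$. Hence $\|x_n-z_n\|$ is bounded away from zero along every run. If the run is infinite, (2.1) gives $\|x_n\|\to\infty$. □

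The hypothesis on $w$ holds whenever the two problems have a common solution in the interior of $C$. In infinite dimension, and with $F=0$ and $B=0$, every such problem is therefore arbitrarily close to one on which all runs fail. We close with two consequences.

**Corollary 3.6.** *Fix $k>0$. Let $A$ range over the monotone, $k$-Lipschitz mappings $C\to H$, and $S$ over the nonexpansive mappings $C\to C$. The following are equivalent:*

*(i) $C$ is compact;*

*(ii) for all $A$ and $S$, the mapping $SE_\lambda$ has a fixed point for every $\lambda\in(0,1/k)$;*

*(iii) for all $A$ and $S$, the mapping $SE_\lambda$ has a fixed point for some $\lambda\in(0,1/k)$.*

*Proof.* Schauder's theorem shows that (i) implies (ii), which implies (iii). If $C$ is noncompact, Theorem 3.5 with $A_0=0$ and $S_0=I$ shows that (iii) fails. □

**Corollary 3.7.** *In the setting of Theorem 3.2, suppose that $\alpha_1=0$ and $\rho\,\ell(\lambda k)>1$. Then some run in $\mathbf R^2$ has $C_2\cap Q_2=\emptyset$.*

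*Proof.* Theorem 3.1(2), with $X=\mathbf R$, gives $C$, $A$, a vector $u\ne0$ with $0,2u\in C$, and $t\in(0,1)$ such that $\rho\|E_\lambda u-E_\lambda0\|\ge(1+t)\|u\|$. By Lemma 2.1(1), there is a $\rho$-Lipschitz $S:C\to C$ with $SE_\lambda0=2u$ and $SE_\lambda u=(1-t)u$. Take $F=0$, $B=0$ and $x_1=0$. Then $x_2=u$ and $Q_2=\{z:\langle z-u,u\rangle\ge0\}$, while $\langle z-u,u\rangle<0$ on $C_2$. □
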